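# The Convex Calibration Dimension Is Uncomputable, with Applications to Subset Ranking Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Every multiclass loss matrix has a convex calibrated surrogate whose dimension is at most the rank of the matrix. We show that the smallest possible dimension, known as the convex calibration dimension, is uncomputable. For every sufficiently large fixed $d$, no algorithm can decide whether a rational loss matrix of a certain fixed size has a $d$-dimensional convex calibrated surrogate. Calibration here is over all distributions, and the surrogate need not be smooth. We also exhibit a loss whose convex calibrated surrogates of smallest dimension cannot be written as finite formulas in polynomials, exponentials, logarithms and maxima. The undecidability carries over to two subset ranking losses: pairwise disagreement, when the finite set of possible preference graphs is part of the input, and precision@1, when a polyhedral noise condition is part of the input.

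## 1 Introduction

Learning algorithms for discrete prediction problems usually minimize a convex surrogate in place of the target loss. Calibration is the property that makes this approach statistically consistent [3, 4]. The dimension of the surrogate is the number of real-valued functions that must be learned, so one would like it to be small.

Ramaswamy, Agarwal and Tewari [1] gave an explicit least-squares surrogate that is calibrated in dimension at most the rank of the loss matrix, and applied it to several subset ranking losses. The rank can be far from optimal: the ordinal regression loss has full rank, yet one dimension suffices. Ramaswamy and Agarwal [2] named the optimal value the *convex calibration dimension*. One would like a counterpart of the result of [1] for this quantity, namely a procedure that reads a loss matrix, finds the smallest dimension, and writes down a surrogate attaining it.

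We show that there is no such procedure. The convex calibration dimension is uncomputable, even for rational matrices of one fixed size (Theorem 4). Consequently, no computable upper or lower bound on it is tight for all losses. Moreover, for some losses no surrogate of the smallest dimension has a closed form (Theorem 7).

The proof turns a probabilistic automaton into a finite loss matrix. The subgradients of any convex calibrated surrogate of dimension $d$ for this matrix must pass through infinitely many points of a self-affine curve determined by the automaton. Convexity forces the curve to be monotone, and it is monotone exactly when the automaton accepts no word.

**Related work.** General bounds on the convex calibration dimension come from the affine dimension of the loss and from feasible subspaces [2], and from flats contained in the level sets of elicited properties [5, 6]. Recent work applies such bounds to the $F_1$ and Jaccard losses [10, 11]. More is known in special cases: Finocchiaro et al. [7, 8] study polyhedral embeddings, and the one-dimensional case is treated in [8, 9]. For ranking, impossibility results for score-based surrogates appear in [12, 13]. Noise conditions are used to reduce the dimension in [1, 14]. To our knowledge, the computability of the convex calibration dimension has not been settled before.

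We use several existing ideas. Passing from a minimizer to a flat through a matrix of subgradients is due to [2, 5, 6]. Obtaining a discrete loss from a polyhedral one is due to [7]. Curves generated by products of matrices are classical [17, 18], as is the undecidability of emptiness for probabilistic automata [15, 16].

**Organization.** Section 2 gives background. Section 3 states the main theorem and constructs the loss matrix, and Section 4 analyzes its calibrated surrogates. Section 5 treats closed forms and Section 6 treats ranking losses. The proof of the lower bound is in the appendix.

## 2 Preliminaries and Background

Let $\mathcal Y$ be a finite label space and $\mathcal T$ a finite prediction space. A loss $\ell:\mathcal Y\times\mathcal T\to\mathbb R_+$ is viewed as a matrix with columns $\ell_t$. A *$d$-dimensional convex surrogate* is a map $\psi:\mathcal C\to\mathbb R_+^{\mathcal Y}$ with convex components $\psi_y$, defined on a convex set $\mathcal C\subseteq\mathbb R^d$.

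**Definition 1 (Calibration).** Let $\mathcal P$ be a set of distributions on $\mathcal Y$. The surrogate $\psi$ is *$(\ell,\mathcal P)$-calibrated* if there is a map $\mathrm{pred}:\mathcal C\to\mathcal T$ such that
$$\inf_{u:\ \mathrm{pred}(u)\notin\operatorname{argmin}_t p^\top\ell_t}p^\top\psi(u)\;>\;\inf_u p^\top\psi(u)\qquad\forall p\in\mathcal P .$$
It is *$\ell$-calibrated* if this holds for all distributions.

**Definition 2 (Convex calibration dimension [2]).** $\mathrm{CCdim}(\ell)$ is the smallest dimension of a convex $\ell$-calibrated surrogate.

Scaling $p$ does not affect Definition 1, so we work with arbitrary nonnegative weight vectors. Adding a constant to the losses of a label has no effect either, so our constructions use bounded losses of either sign. A point is *$\psi$-optimal for $p$* if it minimizes $p^\top\psi$. We write $\delta_y$ for unit weight on the label $y$. Inequalities between vectors are coordinatewise.

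An *automaton* $\mathcal A$ with $N_0$ states consists of rational column-stochastic matrices $A_1,A_2$, a rational probability vector $\pi_0$, a vector $c\in\{0,1\}^{N_0}$, and a rational $\lambda\in[0,1]$. For a word $w=w_1\cdots w_l$ over $\{1,2\}$, let $A_w=A_{w_1}\cdots A_{w_l}$. We use the same notation for other products and compositions. The automaton is *empty* if $c^\top A_w\pi_0\le\lambda$ for every word $w$.

**Theorem 3 (Blondel and Canterini [16]).** There is a constant $N_0$ such that emptiness of automata with $N_0$ states is undecidable.

We fix this $N_0$ throughout.

## 3 A Loss Matrix That Encodes an Automaton

Our main result is the following.

**Theorem 4.** Fix any $d\ge 2N_0+9$. No algorithm decides, given a rational loss matrix $\ell$, whether $\mathrm{CCdim}(\ell)\le d$. This holds even for matrices of one size that depends only on $d$. It also holds if surrogates must be defined on all of $\mathbb R^d$.

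In this section we construct a loss $\ell^{\mathcal A}$ from an automaton $\mathcal A$.

### 3.1 A Self-Affine Curve

Let $N=N_0+2$. Define linear maps $E:\mathbb R^{N_0}\to\mathbb R^N$ and $F:\mathbb R^N\to\mathbb R^{N_0}$ by
$$Ea=\tfrac12\big(a,\ \lambda\mathbf 1^\top a-c^\top a,\ (1-\lambda)\mathbf 1^\top a+c^\top a\big),\qquad Fb=2b'+(\mathbf 1^\top b-2\cdot\mathbf 1^\top b')\,\pi_0,$$
where $b'$ consists of the first $N_0$ entries of $b$. Both maps preserve the sum of the entries, and $FE=I$. Put $M_j=EA_jF$ and $\pi=E\pi_0$. Then $\mathbf 1^\top M_j=\mathbf 1^\top$, and the vectors $M_w\pi=EA_w\pi_0$ are bounded. They are all nonnegative if and only if $\mathcal A$ is empty.

Define
$$f_0(\theta)=\theta,\quad f_1(\theta)=\tfrac{\theta+1}5,\quad f_2(\theta)=\tfrac{\theta+3}5,\qquad L_0=I,\quad L_1=\tfrac15M_1,\quad L_2=\tfrac15M_2 .$$
Let $G=(0,\frac15)\cup(\frac25,\frac35)\cup(\frac45,1)$. The sets $f_w(G)$, for words $w$ over $\{1,2\}$, are disjoint and cover almost all of $[0,1]$. Let $\gamma:\mathbb R\to\mathbb R^N$ be the Lipschitz curve with $\gamma(0)=0$ whose derivative is $M_w\pi$ on $f_w(G)$ and $\pi$ outside $[0,1]$. Then $\mathbf 1^\top\gamma(\theta)=\theta$, and
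$$\gamma(f_j(\theta))=\gamma(f_j(0))+L_j\gamma(\theta)\qquad\forall\theta\in[0,1],\ j\in\{0,1,2\}.\tag{1}$$
The curve is nondecreasing if and only if $\mathcal A$ is empty.

Summing over words gives $\gamma(1)=\frac35E\big(I-\frac15(A_1+A_2)\big)^{-1}\pi_0$. Together with (1), this shows that the values of $\gamma$ at multiples of $\frac15$ and at
$$(\theta_1,\theta_2,\theta_3,\theta_4)=(-\tfrac12,\tfrac15,\tfrac45,\tfrac32)$$
are rational and computable. Call $\mathcal A$ *admissible* if $\gamma(\theta_1)\le\dots\le\gamma(\theta_4)$. This can be checked, and it holds for every empty automaton. Emptiness therefore remains undecidable for admissible automata, and we assume admissibility from now on.

### 3.2 A Candidate Surrogate and a Polyhedral Model

We build two vector-valued losses over the same labels. The *candidate* $\varphi$ has $d$ coordinates and depends on the whole curve $\gamma$. The *model* $\Phi$ is polyhedral, has three extra coordinates $\tau_0,\tau_1,\tau_2$, and uses only finitely many values of $\gamma$.

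**Stage 1.** The labels and their losses are as follows, for $k\in\{1,2\}$, $i\in[N]$ and $j\in\{0,1,2\}$.

| Label | $\varphi$, for $x\in[-1,2]^2$ | $\Phi$, for $x\in[-2,2]^2$, $\tau\in[-1,1]^3$ |
|---|---|---|
| push labels $x_k^\pm$ | $\pm x_k$ | $\pm x_k$ |
| box label $x_k^0$ | $\mathrm{dist}(x_k,[0,1])$ | $\mathrm{dist}(x_k,[-1,1])$ |
| curve label $(k,i)$ | $\int_0^{x_k}\gamma_i$ | $\Gamma_i(x_k)$ |
| probe labels $j^\pm$ | $\pm x_2$ | $\pm(x_2+\tau_j)$ |

Here $\Gamma_i$ is continuous, vanishes at $0$, and has slope $\gamma_i(\theta_l)$ on $[l-3,l-2]$ for $l=1,\dots,4$. Thus, for every label, the slope of $\Phi$ in $x_k$ on $[l-3,l-2]$ equals the slope of $\varphi$ at $x_k=\theta_l$. The model is convex with values in $[-3,3]$. The same holds for the candidate when $\mathcal A$ is empty.

Choose an integer $K>1$ larger than the absolute value of every entry of $M_1$ and $M_2$. Put $\rho_0=K\mathbf 1$, and $\rho_i=K\mathbf 1+e_i$ for $i\in[N]$. All entries of $\rho_i$ and of $L_j^\top\rho_i$ are positive.

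For $j\in\{0,1,2\}$, $0\le i\le N$ and $\beta\in\{0,1\}$, the *template* $g=g(j,i,\beta)$ is a nonnegative weight vector on the Stage 1 labels. It has weights $L_j^\top\rho_i$ on the curve labels $(1,\cdot)$ and $\rho_i$ on the curve labels $(2,\cdot)$. Its only other weights are on push labels, and they are the smallest ones for which
$$\nabla(g^\top\varphi)(x)=\Big(\rho_i^\top L_j\big(\gamma(x_1)-\gamma(\beta)\big),\ \ \rho_i^\top\big(\gamma(x_2)-\gamma(f_j(\beta))\big)\Big).\tag{2}$$
Let $\mathcal G_j$ be the family of templates with first index $j$.

By (1), the two components of (2) agree when $x_1\in[0,1]$ and $x_2=f_j(x_1)$. Mixtures of $\mathcal G_j$ therefore leave one direction unused, and the candidate can use it in place of $\tau_j$. The next two stages force every $d$-dimensional convex calibrated surrogate to make this saving. They are applied identically to $\varphi$ and $\Phi$. In each step, $v$ denotes the vector of losses before that step.

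**Stage 2.** For every curve label $y$, add a coordinate $z_y\in[-10,10]$.

- Replace the loss of each curve label $y$ by $\max(v_y-z_y,\,-6)$.
- For every template $g$, add a label, also called $g$, with loss
$$\sum_{y\text{ curve}}g_y\max(z_y,\,v_y-6)+\sum_{y\text{ push}}g_yv_y .$$
- Add push labels $z_y^\pm$ and a box label $z_y^0$, with losses $\pm z_y$ and $\mathrm{dist}(z_y,[-1,1])$.

The *knots* of $z_y$ are $-10<v_y-6<-1<1<v_y+6<10$.

**Stage 3.** Let $O_j$ consist of all labels present after Stage 2 except the curve labels, the labels in $\mathcal G_j$, and $j^\pm$. Put $m=|O_j|$, which is the same for each $j$. For $j=0,1,2$ in turn, add a coordinate $s_j\in[-2,m+6]$ as follows.

Give the labels in $O_j$ distinct numbers $\nu_y\in\{3,\dots,m+2\}$, and give $j^+,j^-$ the numbers $m+3,m+4$. The bound $3$ from Stage 1 and the formulas used so far yield a computable integer bound $B$ on all $|v_y|$. Put $\Lambda=2B+1$.

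- Replace the loss of each $y\in O_j$ by $\max(v_y,\ \Lambda(s_j-\nu_y))$.
- Replace the loss of each $y\in\{j^+,j^-\}$ by $\max(v_y,\ \Lambda(\nu_y-s_j))$.
- Add push labels $s_j^\pm$ and a box label $s_j^0$, as in Stage 2.

The knots of $s_j$ are its two endpoints, $\pm1$, and the points where these maxima switch branch. The switch for $y$ is at distance less than $\frac12$ from $\nu_y$.

The candidate now has $2+2N+3=2N_0+9$ coordinates. If $d$ is larger, add coordinates $s_3,s_4,\ldots\in[-2,2]$, each with its own push and box labels and with knots $\pm1,\pm2$. These change no earlier loss.

### 3.3 The Target Loss

A *grid point* of the model is obtained by choosing $x\in\{-2,\dots,2\}^2$ and $\tau\in\{\pm1\}^3$, and then setting each further coordinate, in order, to one of its knots. Let $\mathcal T$ be the set of grid points, and define
$$\ell^{\mathcal A}(y,t)=\Phi_y(t)-\min_{t'\in\mathcal T}\Phi_y(t').$$
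This matrix is rational and computable from $\mathcal A$. Its size depends only on $d$.

Consider Stage 2, or one step of Stage 3, and write the new losses as $\Xi(v,a)$, where $a$ denotes the new coordinates. Each $\Xi_y$ is jointly convex and is nondecreasing in $v$, so the step preserves convexity.

The function $p^\top\Xi$ is separable in the new coordinates and affine between consecutive knots. Over the box of allowed values of $v$, the knots are affine in $v$ and keep their strict order, and the slopes between them do not depend on $v$. Which knots are optimal therefore depends only on $p$. It follows that
$$\min_a\,p^\top\Xi(v,a)=R(p)^\top v+\mathrm{const}(p)\tag{3}$$
for a weight vector $R(p)$ on the earlier labels. Monotonicity in $v$ gives $R(p)\ge0$.

By (3) and induction, every $p$ has a $\Phi$-optimal grid point. The optimal predictions for $\ell^{\mathcal A}$ are thus exactly the $\Phi$-optimal grid points.

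## 4 Calibrated Surrogates for the Constructed Loss

**Theorem 5.** If $\mathcal A$ is empty, then $\ell^{\mathcal A}$ has a convex calibrated surrogate defined on $\mathbb R^d$.

*Proof.* The candidate is convex, since $\gamma$ is nondecreasing. We define a map pred to grid points stage by stage. Say that pred *succeeds at $p$* if every point at which $p^\top\varphi$ is sufficiently close to its minimum is mapped to a $\Phi$-optimal point for $p$.

*Stage 1.* Let $\mathcal P_1$ consist of the weight vectors that either vanish on all probes, or are nonnegative combinations of $\mathcal G_j$ and $\delta_{j^\pm}$ for a single $j$. Map $x_k$ to $-2+|\{l:\theta_l<x_k\}|$. Let $\bar x_1$ be the point of $[0,1]$ nearest to $x_1$. Put $\tau_j=-1$ if $x_2<f_j(\bar x_1)$, and $\tau_j=1$ otherwise. We claim that this succeeds on $\mathcal P_1$.

Both risks are separable. If the integer chosen for $x_k$ is not optimal in the model, then the model risk strictly decreases along an adjacent unit interval. The candidate risk has that same slope at the corresponding $\theta_l$, and $x_k$ lies on the uphill side of $\theta_l$. The excess candidate risk is therefore bounded below by a positive constant depending on $p$.

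The choice of $\tau_j$ matters only if $p_{j^+}\ne p_{j^-}$. In that case $p$ is a combination of $\mathcal G_j$ and $\delta_{j^\pm}$. Write its candidate risk as $Q_1(x_1)+Q_2(x_2)$. By (2), $Q_1'$ either vanishes identically or is strictly increasing with a zero in $[0,1]$. Hence $Q_1'(\bar x_1)=0$ at every minimizer. By (1) and (2),
$$Q_2'(f_j(\bar x_1))=Q_1'(\bar x_1)+p_{j^+}-p_{j^-}=p_{j^+}-p_{j^-}.$$
At every minimizer, $x_2-f_j(\bar x_1)$ therefore has the strict sign of $p_{j^-}-p_{j^+}$. This sign is the optimal value of $\tau_j$. Continuity and compactness extend the conclusion to near-minimizers, which proves the claim.

*Later stages.* Let $u$ be the earlier coordinates and $a$ the new ones. Map $u$ to $t=\mathrm{pred}(u)$. For each coordinate of $a$, find a nearest knot for $v=\varphi(u)$, and output the corresponding knot for $v=\Phi(t)$.

By (3), the excess risk of $(u,a)$ under $p$ is the excess risk of $u$ under $R(p)$ plus the excess risk of $a$ given $v$. If the second term is small enough, all the nearest knots are optimal. This is because knot spacings are bounded below and, for fixed $p$, only finitely many slopes occur. So the new map succeeds at $p$ whenever the old one succeeds at $R(p)$.

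*Every weight vector reduces to $\mathcal P_1$.* Start with any $p$ and apply the maps $R$ in reverse order of construction. In Stage 3, a label of weight zero keeps weight zero.

Consider an optimal knot of $s_j$, for $j\le2$. If it precedes both probe knots, the risk at that knot does not depend on $v_{j^\pm}$. Otherwise it does not depend on $v_y$ for any $y\in O_j$. Thus $R$ removes all weight either from $j^\pm$ or from $O_j$.

After undoing Stage 3 we have a vector $q$ that either vanishes on all probes, or is supported on the curve labels, $\mathcal G_j$ and $j^\pm$ for some $j$. In the first case $R(q)$ also vanishes on the probes. In the second, put $b_y=\sum_gq_gg_y$. Then
$$\min_{z_y}\big[q_y\max(v_y-z_y,-6)+b_y\max(z_y,v_y-6)\big]=b_yv_y-6|q_y-b_y| ,$$
so $R(q)=\sum_{g\in\mathcal G_j}q_g\,g+q_{j^+}\delta_{j^+}+q_{j^-}\delta_{j^-}$. In both cases $R(q)\in\mathcal P_1$. Hence $\varphi$ is calibrated on its domain, which is a box.

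*Extension to $\mathbb R^d$.* Let $C$ be a Lipschitz constant for all $\varphi_y$, and put $\psi_y(u)=\min_{u'}\big(\varphi_y(u')+C\|u-u'\|\big)$, with $u'$ ranging over the box. This function is convex and agrees with $\varphi_y$ on the box. It is at least the value of $\varphi_y$ at the projection of $u$ onto the box. After adding a constant to make it nonnegative, $\psi$ is calibrated by projecting and then applying pred. ∎

The converse applies to every convex surrogate, however it is constructed. Its proof is in the appendix.

**Theorem 6.** Let $\mathcal A$ be admissible. Then $\mathrm{CCdim}(\ell^{\mathcal A})\ge d$, and equality implies that $\mathcal A$ is empty.

*Proof of Theorem 4.* By Theorems 5 and 6, an admissible automaton $\mathcal A$ is empty if and only if $\mathrm{CCdim}(\ell^{\mathcal A})\le d$. In that case the surrogate can be defined on all of $\mathbb R^d$. Now apply Theorem 3. ∎

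## 5 Surrogates of Smallest Dimension Need Not Have a Closed Form

Say that a surrogate has a *closed form* if its graph is first-order definable, with real parameters, in the ordered real field with the exponential function. This includes every finite expression built from arithmetic operations, powers, exponentials, logarithms, maxima, and minimization over auxiliary variables. Squared, hinge, Huber, logistic and polyhedral losses are all of this kind. A definable function of one variable is continuously differentiable outside a finite set [20, 21].

**Theorem 7.** For every $d\ge2N_0+9$, there is a rational loss matrix $\ell$ with $\mathrm{CCdim}(\ell)=d$ such that no $d$-dimensional convex $\ell$-calibrated surrogate has a closed form.

The proof is in the appendix. For this loss, any closed-form construction in the style of [1] must use more dimensions than necessary.

## 6 Applications to Subset Ranking Losses

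In subset ranking, a prediction is a permutation $\sigma$ of $r$ documents, where $\sigma(i)$ is the position of document $i$.

### 6.1 Pairwise Disagreement

Here a label $y$ is a directed acyclic graph with edge weights $y_{ij}\ge0$, and
$$\ell_{\rm PD}(y,\sigma)=\sum_{i\ne j}y_{ij}\,\mathbf 1(\sigma(i)>\sigma(j)).$$

**Theorem 8.** For every $d\ge2N_0+9$ there is an $r$ for which the following problem is undecidable: given a finite set of acyclic graphs on $r$ documents with rational weights, does $\ell_{\rm PD}$ on this label space have a $d$-dimensional convex calibrated surrogate?

*Proof.* Identify the predictions of $\ell^{\mathcal A}$ with $\mathbb Z/r\mathbb Z$. Represent the label $y$ by the graph with weight $\ell^{\mathcal A}(y,t)$ on the edge $t\to t+1$. One of these weights is zero, so the graph is acyclic. Labels with identical rows can be merged without changing the convex calibration dimension.

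Every permutation reverses some edge of the cycle. A permutation that reverses edge $t$ has risk at least $p^\top\ell^{\mathcal A}_t$. The ordering $t+1,t+2,\dots,t$ reverses only that edge, and has exactly this risk. So there are maps in both directions between the two prediction spaces that send optimal predictions to optimal predictions for every $p$. The two losses therefore have the same calibrated surrogates. ∎

### 6.2 Precision@1

When each label marks exactly one document as relevant, the precision@1 loss $\ell_{\rm P@1}$ is the multiclass 0-1 loss of the top-ranked document.

**Theorem 9.** For every $d\ge2N_0+9$ there is an $r$ for which the following problem is undecidable: given a rational polytope $\mathcal P$ of distributions on these $r$ labels, is there a $d$-dimensional convex $(\ell_{\rm P@1},\mathcal P)$-calibrated surrogate?

*Proof.* Scale $\ell=\ell^{\mathcal A}$ to have entries in $[0,1]$. Take the documents to be $\mathcal Y\sqcup\mathcal T\sqcup\{*\}$. Let $\mathcal P$ be the convex hull of the distributions
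$$q^y=\frac1{3|\mathcal T|+1}\Big(\delta_y+\sum_t(3-\ell(y,t))\,\delta_t+\sum_t\ell(y,t)\,\delta_*\Big),\qquad y\in\mathcal Y .$$
The modes of $\sum_yp_yq^y$ are exactly the minimizers of $p^\top\ell_t$. An $\ell$-calibrated surrogate, extended by zero to the new labels, is therefore $(\ell_{\rm P@1},\mathcal P)$-calibrated. Conversely, if $\psi$ is $(\ell_{\rm P@1},\mathcal P)$-calibrated, then the convex functions $(q^y)^\top\psi$ form an $\ell$-calibrated surrogate. ∎

## 7 Conclusion

The rank of a loss matrix gives a computable dimension in which an explicit convex calibrated surrogate exists. We have shown that the optimal dimension is not computable, and that attaining it can require a surrogate with no closed form. Our results concern the exact dimension, and the matrices involved are specially constructed. They do not rule out computable approximations, or exact answers for particular families of losses. They also leave open the smallest $d$ for which the problem is undecidable.

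## Appendix

### Proof of Theorem 6

*Proof.* Let $\psi$ be a convex $\ell^{\mathcal A}$-calibrated surrogate on $\mathcal C\subseteq\mathbb R^{d'}$, with $d'\le d$. Passing to the affine hull, we may assume that $\mathcal C$ has nonempty interior.

Let $H(p)=\inf_up^\top\psi(u)$ for $p\ge0$. This function is continuous. It is upper semicontinuous as an infimum of linear functions, and lower semicontinuous because $q\ge(1-\epsilon)p$ implies $H(q)\ge(1-\epsilon)H(p)$.

Replace each $\psi_y$ by its closure, with values in $[0,\infty]$, and omit labels of weight zero from all sums. This leaves $H$ unchanged. A *selection at $u$* is a matrix $J$ with columns $J_y\in\partial\psi_y(u)$, for $y$ in a specified set of labels. We use three facts.

**(F1)** A point $u$ is $\psi$-optimal for $p$ if and only if $Jp=0$ for some selection at $u$ on the support of $p$ [19, Theorem 23.8]. Such a $J$ is also a selection at every other $\psi$-optimal point for $p$. Indeed, at such a point the weighted subgradient inequalities add up to an equality, so each of them is tight.

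**(F2)** Suppose $H(p+q)=H(p)+H(q)$, as happens when $p$ and $q$ share a $\psi$-optimal point. A minimizing sequence in $\mathcal C$ for $p+q$, for the original surrogate, is then minimizing for both. By calibration, $p$ and $q$ share a $\Phi$-optimal point. Consequently, every $\Phi$-optimal point for $p+q$ is $\Phi$-optimal for both.

**(F3)** Suppose the vectors $q\pm h\ge0$ share a $\psi$-optimal point. Let $\xi$ be $\Phi$-optimal for $q$, and suppose the losses $\Phi_y$ with $q_y>0$ have two-sided derivatives at $\xi$ in some coordinate. Then the derivative of $h^\top\Phi$ in that coordinate is zero, since $\xi$ is optimal for both $q\pm h$ by (F2).

Lemma 10 below shows that $d'=d$, which is the first assertion. Lemma 11 extracts from $\psi$ two continuous nondecreasing curves $\gamma^1,\gamma^2:[\frac15,\frac45]\to\mathbb R^N$. They agree with $\gamma$ at both endpoints and satisfy $\mathbf 1^\top\gamma^k(\theta)=\theta$. For $g=g(j,i,\beta)$ and $\theta,\theta'\in(\frac15,\frac45)$, define
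$$X_g(\theta,\theta')=\Big(\rho_i^\top L_j\big(\gamma^1(\theta)-\gamma(\beta)\big),\ \ \rho_i^\top\big(\gamma^2(\theta')-\gamma(f_j(\beta))\big)\Big).\tag{4}$$
Lemma 12 shows that the origin is never interior to the convex hull of $\{X_g(\theta,\theta'):g\in\mathcal G_j\}$.

Fix $j$ and $\theta\in(\frac15,\frac45)$. For $\theta'=f_j(\theta)+\eta$ with $\eta$ small, put
$$\Delta(\eta)=\gamma^2(\theta')-\gamma(f_j(0))-L_j\gamma^1(\theta).$$
Then $\mathbf 1^\top\Delta(\eta)=\eta$. By (1), the second component of (4) minus the first is $\rho_i^\top\Delta(\eta)$. Use the first component and this difference as coordinates in the plane. The two vectors with $i=0$ become
$$\big(Kf_j'\,\theta,\ K\eta\big)\qquad\text{and}\qquad\big(Kf_j'\,(\theta-1),\ K\eta\big),$$
where $f_j'$ is the slope of $f_j$. Their first coordinates are fixed and have opposite signs.

Suppose $\Delta_i(0)\neq0$ for some $i\in[N]$. Take $\eta\neq0$ small and of the opposite sign. The vector for $g(j,i,0)$ has a fixed first coordinate, and its second coordinate $K\eta+\Delta_i(\eta)$ is close to $\Delta_i(0)$. The origin is then interior to the triangle formed by these three vectors, contrary to Lemma 12. Thus $\Delta(0)=0$.

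The case $j=0$ gives $\gamma^1=\gamma^2$. The cases $j=1,2$ and continuity then show that $\gamma^1(f_j(\theta))=\gamma(f_j(0))+L_j\gamma^1(\theta)$ on $[\frac15,\frac45]$. By (1) and induction on the length of $w$,
$$\gamma^1=\gamma\quad\text{at }f_w(\tfrac15)\text{ and }f_w(\tfrac45),\text{ for every word }w.\tag{5}$$

On the interval $f_w([\frac15,f_1(\frac15)])$ the curve $\gamma$ has constant derivative $M_{w1}\pi$. On $f_w([f_2(\frac45),\frac45])$ it has constant derivative $M_{w2}\pi$. By (5), these are difference quotients of the nondecreasing curve $\gamma^1$, so they are nonnegative. Admissibility gives $\pi\ge0$ as well. Hence $\mathcal A$ is empty. ∎

We now prove the three lemmas, keeping the notation above.

**Lemma 10.** We have $d'=d$. After a linear change of variables, the coordinates of $\mathbb R^d$ can be named $(x,z,s)$ so that the following holds. There are points $u^\kappa$, for $\kappa\in\{\frac15,\frac45\}^2$, whose convex hull $U$ lies in the interior of $\mathcal C$, such that:

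1. If $y$ is a push label or a template label, then $\partial\psi_y(u)=\{\nabla_{x,z,s}\Phi_y(0)\}$ for all $u\in U$.
2. If $y=(k,i)$ is a curve label and $\tilde\psi_y=\psi_y+z_y$, then every subgradient of $\tilde\psi_y$ at a point of $U$ is a multiple of $e_{x_k}$. At $u^\kappa$, one such subgradient is $\gamma_i(\kappa_k)e_{x_k}$.

*Proof of Lemma 10.* In this proof we use only labels other than probes. For $(x,z,s)\in[-2,2]^d$, every maximum in their model losses takes its first branch. On this cube the push and template losses are linear, and the curve losses are $\Gamma_i(x_k)-z_{(k,i)}$.

Let $\xi^\kappa$ be the model point with $z=s=\tau=0$, and with $x_k=-\frac12$ if $\kappa_k=\frac15$ and $x_k=\frac12$ otherwise. Let $C_\kappa$ be the matrix of model gradients in $(x,z,s)$ at this point. Because of the push labels, it has rank $d$ and a strictly positive null vector $q^\kappa$. The point $\xi^\kappa$ is $\Phi$-optimal for $q^\kappa$.

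Suppose first that $\sum_y\psi_y$ has bounded sublevel sets. Then $q^\kappa$ has a $\psi$-optimal point $u^\kappa$, with a selection $J_\kappa$ such that $J_\kappa q^\kappa=0$. Applying (F3) to small $h\in\ker J_\kappa$ gives $\ker J_\kappa\subseteq\ker C_\kappa$. Hence $d'=d$, and $J_\kappa=T_\kappa C_\kappa$ for an invertible matrix $T_\kappa$.

If instead a sublevel set is unbounded, the sum has a direction of recession. As the $\psi_y$ are nonnegative, each is nonincreasing in that direction. Taking limits along it gives convex losses in one fewer dimension, with the same function $H$ on these labels. Repeating this, and taking closures, leads to bounded sublevel sets in dimension less than $d$. Facts (F1)–(F3) still hold because $H$ is unchanged, so this contradicts the previous paragraph.

Change variables so that one of the $T_\kappa$ is the identity. The columns of $C_\kappa$ for push, template and box labels do not depend on $\kappa$, and some strictly positive combination of them vanishes. That combination is minimized at every $u^\kappa$, and hence throughout $U$. By (F1), these columns are subgradients at every point of $U$. In particular, every point of $U$ is $\psi$-optimal for the vector $q^0$ that has unit weight on each box label. The $\Phi$-optimal points for $q^0$ are those with $(x,z,s)\in[-1,1]^d$.

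Now let $u\in U$ and $\zeta\in\partial\psi_y(u)$, where $y$ is a push, template or curve label. Add push weights to $\delta_y$ that cancel $\zeta$, obtaining a vector $p$ for which $u$ is $\psi$-optimal. By (F2), applied to $p$ and $q^0$, the function $p^\top\Phi$ has a minimizer with $(x,z,s)\in[-1,1]^d$. On the larger cube $[-2,2]^d$, this function is $\Phi_y-\zeta^\top(x,z,s)$. Thus $\zeta$ equals the slope of $\Phi_y$ in every coordinate in which that slope is constant on the cube.

This proves part 1 and the first claim of part 2. Part 1, applied to the push labels, forces $T_\kappa=I$ for every $\kappa$, which gives the second claim. Finally, a nonempty bounded subdifferential occurs only at an interior point of the domain [19, Theorem 23.4]. ∎

**Lemma 11.** There are continuous nondecreasing curves $\gamma^1,\gamma^2:[\frac15,\frac45]\to\mathbb R^N$ that agree with $\gamma$ at the endpoints, satisfy $\mathbf 1^\top\gamma^k(\theta)=\theta$, and have the following property. For all $\theta,\theta'\in(\frac15,\frac45)$ there is a point $u\in U$ with
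$$\gamma^1_i(\theta)e_{x_1}\in\partial\tilde\psi_{(1,i)}(u),\qquad\gamma^2_i(\theta')e_{x_2}\in\partial\tilde\psi_{(2,i)}(u)\qquad\forall i\in[N].$$

*Proof of Lemma 11.* Suppose two points of $U$ have the same coordinate $x_k=a$. By Lemma 10 and the subgradient inequality in both directions, $\tilde\psi_{(k,i)}$ has the same value at both, and hence the same subgradients. We may therefore define the box $Z_k(a)\subset\mathbb R^N$ of all vectors $b$ such that $b_ie_{x_k}\in\partial\tilde\psi_{(k,i)}$ at these points for every $i$. If $a<a'$, monotonicity of subgradients shows that every vector in $Z_k(a)$ is at most every vector in $Z_k(a')$.

Choose a point $u^\kappa$ with $\kappa_k=\frac15$ and another with $\kappa_k=\frac45$. Let $a_-$ and $a_+$ be their $x_k$-coordinates. Then $\gamma(\frac15)\in Z_k(a_-)$ and $\gamma(\frac45)\in Z_k(a_+)$, so $a_-\le a_+$. If $a_-=a_+$, join these two vectors by a segment.

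Otherwise, restrict the functions $\tilde\psi_{(k,i)}$ to the segment between the two points, obtaining convex functions of $a\in[a_-,a_+]$. Their vectors of one-sided derivatives lie in $Z_k(a)$. Start at $\gamma(\frac15)$, follow these derivatives, and end at $\gamma(\frac45)$, bridging every jump by a straight segment.

In either case we obtain a continuous nondecreasing path inside the union of the boxes. Parametrize it by the sum of its entries to get $\gamma^k$.

Let $\gamma^1(\theta)\in Z_1(a_1)$ and $\gamma^2(\theta')\in Z_2(a_2)$, with $\theta,\theta'$ in the open interval. By monotonicity, the $x_k$-coordinate of $u^\kappa$ is at most $a_k$ when $\kappa_k=\frac15$, and at least $a_k$ when $\kappa_k=\frac45$. Each closed quadrant around $(a_1,a_2)$ therefore contains the projection of some $u^\kappa$. So $(a_1,a_2)$ lies in the projection of $U$, and any point of $U$ above it has the required property. ∎

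**Lemma 12.** For every $j\in\{0,1,2\}$ and all $\theta,\theta'\in(\frac15,\frac45)$, the origin is not interior to the convex hull of $\{X_g(\theta,\theta'):g\in\mathcal G_j\}$.

*Proof of Lemma 12.* Suppose that it is. Then these vectors span $\mathbb R^2$, and $\sum_g\alpha_gX_g(\theta,\theta')=0$ for some strictly positive weights $\alpha_g$.

Let $S$ consist of the curve labels, the labels in $\mathcal G_j$, and the push labels of all the coordinates $s_l$. Define
$$V=\Big\{h\in\mathbb R^S:\ h_y=\sum_{g\in\mathcal G_j}h_gg_y\ \text{ for all curve labels }y,\quad h_{s_l^+}=h_{s_l^-}\ \text{ for all }l\Big\}.$$
This subspace has codimension $d-2$ in $\mathbb R^S$. For $g\in\mathcal G_j$ put
$$\hat g=\delta_g+\sum_{y\text{ curve}}g_y\delta_y+\sum_l(\delta_{s_l^+}+\delta_{s_l^-}),$$
and let $p=\sum_g\alpha_g\hat g$. Then $p\in V$, and $p$ is strictly positive on $S$.

*Step 1: selections of full rank.* Lemmas 10 and 11 give a selection $J$ on $S$ with $J\hat g=(X_g(\theta,\theta'),0,0)$ in the coordinates $(x,z,s)$. Its range contains the $x$-plane. The curve labels supply the $z$-directions and the push labels supply the $s$-directions, so $J$ has rank $d$. Also $Jp=0$. The columns of $J$ therefore positively span $\mathbb R^d$. Since the losses are nonnegative, $\sum_{y\in S}\psi_y$ has bounded sublevel sets.

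The two components of $\sum_g\alpha_gX_g$ are continuous and strictly increasing in $\theta$ and $\theta'$ respectively. Their zeros thus move continuously under small changes in $\alpha$, and the vectors $X_g$ continue to span the plane. Hence:

$(*)$ For every $p'\in V$ sufficiently close to $p$, there is a selection $J'$ on $S$, at some point, with rank $d$ and $J'p'=0$.

*Step 2: optimal points in the model.* Put $\bar\delta=\delta_{j^+}+\delta_{j^-}$. Let $h\in V$ be nonnegative and let $\epsilon\ge0$. Replacing each maximum by its first branch bounds $(h+\epsilon\bar\delta)^\top\Phi$ from below by the Stage 1 model risk of $\sum_gh_g\,g$. This bound depends only on $x$. Equality holds when
$$z=0,\qquad\tau=0,\qquad s_j=m+5,\qquad s_l=0\ \ (l\ne j),\tag{6}$$
since all the first branches are then strictly active. So the $x$-coordinates of the $\Phi$-optimal points are exactly the minimizers of the bound, and one $\Phi$-optimal point satisfies (6).

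At a point satisfying (6), a signed combination of the losses of $S\cup\{j^\pm\}$ has zero derivatives in $z$, $s$ and $\tau_j$ exactly when its coefficient vector lies in $V\oplus\mathbb R\bar\delta$.

For $h=p$, the slopes of the bound in $x_1$, just left and just right of $0$, are
$$\sum_g\alpha_g\rho_i^\top L_j\big(\gamma(\tfrac15)-\gamma^1(\theta)\big)<0\qquad\text{and}\qquad\sum_g\alpha_g\rho_i^\top L_j\big(\gamma(\tfrac45)-\gamma^1(\theta)\big)>0 .$$
Here $g=g(j,i,\beta)$, and we used $\sum_g\alpha_gX_g=0$. So every $\Phi$-optimal point for $p$ has $x_1=0$. For $h=\hat g$, the left slope is positive if $\beta=0$, and the right slope is negative if $\beta=1$. Therefore:

$(**)$ For no $g\in\mathcal G_j$ do $p$ and $\hat g$ share a $\Phi$-optimal point.

*Step 3: adding the probes.* For $\epsilon>0$, Step 1 shows that $p+\epsilon\bar\delta$ has a $\psi$-optimal point $u_\epsilon$. Let $J_\epsilon$ be a selection there on $S\cup\{j^\pm\}$ with $J_\epsilon(p+\epsilon\bar\delta)=0$, and let $W_\epsilon=\ker J_\epsilon$. By (F3) and Step 2, $W_\epsilon\subseteq V\oplus\mathbb R\bar\delta$. The latter space has dimension $|S|+3-d$, while $\dim W_\epsilon\ge|S|+2-d$. So $W_\epsilon$ has codimension at most one in it.

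We claim that, for suitable $\epsilon$, the space $W_\epsilon\cap V$ contains vectors arbitrarily close to $p$. This is clear if some $W_\epsilon$ contains $p$. Otherwise $\bar\delta\notin W_\epsilon$, and
$$W_\epsilon=\{h+\mu_\epsilon(h)\bar\delta:\ h\in V\}$$
for a linear functional $\mu_\epsilon$ with $\mu_\epsilon(p)=\epsilon$. The distance from $p$ to $W_\epsilon\cap V$ is $\epsilon/\|\mu_\epsilon\|$. If the claim fails, then $\|\mu_\epsilon\|=O(\epsilon)$.

Since $\mu_\epsilon(p)>0$, some $g$ has $\mu_\epsilon(\hat g)>0$. We may take the same $g$ along a sequence $\epsilon\to0$. The nonnegative vectors $p+\epsilon\bar\delta$ and $\hat g+\mu_\epsilon(\hat g)\bar\delta$ both lie in $W_\epsilon$, so $u_\epsilon$ is $\psi$-optimal for both. Continuity of $H$ then gives $H(p+\hat g)=H(p)+H(\hat g)$. By (F2), this contradicts $(**)$. The claim follows.

*Step 4: the contradiction.* Choose $\epsilon$ and a strictly positive $p'\in W_\epsilon\cap V$ close enough to $p$ for $(*)$ to apply. The point $u_\epsilon$ is $\psi$-optimal for $p'$. By (F1), the matrix $J'$ from $(*)$ is also a selection at $u_\epsilon$.

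Since $J'$ has rank $d$, there is an $h\in\mathbb R^S$ with $J'h=-J_\epsilon\delta_{j^+}$. For small $\eta>0$, consider
$$q^\pm=(p+\epsilon\bar\delta\pm\eta\,\delta_{j^+})+(p'\pm\eta h).$$
Both bracketed vectors are nonnegative. Using $J_\epsilon$ on the first and $J'$ on the second gives the subgradient zero. So $u_\epsilon$ is $\psi$-optimal for both $q^+$ and $q^-$.

Their midpoint $p+p'+\epsilon\bar\delta$ has a $\Phi$-optimal point satisfying (6). By (F3), the derivative of $(\delta_{j^+}+h)^\top\Phi$ in $\tau_j$ must vanish there. But that derivative equals $1$, a contradiction. ∎

### Proof of Theorem 7

*Proof.* Let $A_1=I$, let $A_2$ exchange the first two states, and take $\pi_0=e_1$, $c=0$ and $\lambda=\frac12$. This automaton is empty, so $\mathrm{CCdim}(\ell^{\mathcal A})=d$ by Theorems 5 and 6.

Suppose a $d$-dimensional convex calibrated surrogate has a closed form. The curve $\gamma^1$ of Lemma 11 is obtained from it by linear operations, one-sided differentiation along a segment, linear interpolation across jumps, and reparametrization by the sum of the entries. These operations preserve definability. So $\gamma^1$ is continuously differentiable outside a finite set.

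By (5), the difference quotient of $\gamma^1$ over $I_w=f_w([\frac15,f_1(\frac15)])$ is $M_{w1}\pi$. This equals $Ee_1$ if $w$ contains an even number of 2s, and $Ee_2\ne Ee_1$ otherwise.

Now consider the Cantor set $\bigcap_l\bigcup_{|w|=l}f_w([0,1])\subset(\frac15,\frac45)$. Every neighborhood of one of its points contains some $f_w([0,1])$, and hence contains both $I_w$ and $I_{w2}$. The difference quotients over these two intervals differ by a fixed nonzero vector, up to sign. So $\gamma^1$ is not continuously differentiable near any of these infinitely many points, a contradiction. ∎
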